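# A SHORT PROOF OF THE KHATRI-RAO CRITERION FOR SPARSITY ORDER ESTIMATION, WITH A CORRECTION FOR OVERLAPPING BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** — In this paper we revisit the criterion of Römer et al. for reading the sparsity order of a signal from the rank of a matrix formed from blocks of one noise-free observation vector. The criterion asks for a Khatri-Rao structured measurement matrix, with a Vandermonde factor when the blocks overlap. We give a short proof in which one rank argument serves both cases and the Vandermonde structure follows from writing a shared sample in two ways. For non-overlapping blocks we obtain the published statement. For overlapping blocks the published statement is false as printed. Using the rank condition later given by Semper et al., we prove sufficiency without restriction, and necessity whenever no column of the measurement matrix begins with as many zeros as the overlap is long. The same identity describes the excluded columns, which gives a necessary and sufficient condition for arbitrary measurement matrices.

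## 1. INTRODUCTION

Compressed Sensing (CS) recovers a sparse vector from a small number of linear measurements [1]. The number needed depends on the sparsity order, i.e., on how many coefficients are non-zero. It is therefore useful to read this order from the observations before attempting a reconstruction. With several sufficiently diverse snapshots of common support, it can be obtained from the rank of the snapshot matrix [2].

In [3], Römer, Lavrenko, Del Galdo, Hotz, Arikan, and Thomä treat a single snapshot by cutting it into blocks and using these as the columns of a matrix. Their main result describes the measurement matrices for which the rank of this matrix is the sparsity order. It has one part for non-overlapping blocks [3, Theorem 1] and one for overlapping blocks [3, Theorem 2]. In [4, Theorems II.1 and II.2], Semper, Römer, Hotz, and Del Galdo make the quantifiers explicit and amend the rank condition of the second part. These are the only proofs known to us. Both handle the overlap by introducing a scaling factor for each pair of adjacent blocks and then comparing three consecutive blocks to show that the factors agree.

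In this paper we write down the common factor directly, so that no comparison is needed. We keep two ideas from [3, 4], namely testing on 1-sparse signals and factoring the observation matrix through a diagonal matrix. Our choice of the common factor adapts the proof of Knirsch, Petz, and Plonka for rank-one Hankel matrices [5, Lemma 2.1] to an arbitrary block offset.

The result for overlapping blocks cannot be proved literally as printed. Its necessity part fails for certain columns with leading zeros, in both [3] and [4], and the rank condition printed in [3] is not always sufficient. We determine the exact extent of both failures.

Section 2 contains the proof, and Section 3 extends it to columns with leading zeros. Section 4 relates the statements and the argument to those of [3, 4]. Section 5 gives examples and Section 6 concludes.

## 2. PROPOSED PROOF

Consider the noise-free model

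$$\mathbf y=\Phi\,\mathbf s,\qquad \Phi=[\varphi_1,\dots,\varphi_N]\in\mathbb C^{M\times N},\tag{1}$$

where the sparsifying basis is absorbed into $\Phi$. We number the entries of observations and blocks, and the blocks themselves, from zero. For $\mathbf x\in\mathbb C^M$, let $H(\mathbf x)\in\mathbb C^{m\times B}$ have as its columns the $B$ blocks of $\mathbf x$ with length $m$ and offset $p$, i.e.,

$$[H(\mathbf x)]_{i,b}=x_{i+bp},\qquad 0\le i<m,\quad 0\le b<B.\tag{2}$$

Throughout, we assume the following:

- (A1) The blocks cover the vector: $1\le p\le m$ and $M=(B-1)p+m$.
- (A2) The largest sparsity order of interest, $r$, satisfies $1\le r\le\min(m,B,N)$.

Set $\mathbf Y=H(\mathbf y)$. We call $\Phi$ *$r$-revealing* if $\operatorname{rank}\mathbf Y=K$ for every $K\le r$ and every $\mathbf s$ with exactly $K$ non-zero entries. A matrix has Kruskal rank at least $r$ if any $r$ of its columns are linearly independent. We write $\diamond$ for the column-wise Kronecker (Khatri-Rao) product, $\mathbf A_S$ for the columns of $\mathbf A$ indexed by $S$, and $\mathbf A_{[q]}$ for its first $q$ rows. A Vandermonde matrix has columns $(1,z_n,z_n^2,\dots)^{\mathrm T}$ with nodes $z_n\in\mathbb C$.

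The first theorem holds with or without overlap.

**Theorem 1.** *The matrix $\Phi$ is $r$-revealing if and only if*

$$H(\varphi_n)=\mathbf u_n\mathbf v_n^{\mathrm T},\qquad n=1,\dots,N,\tag{3}$$

*where $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ and $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ have Kruskal rank at least $r$. The choice of factors in (3) is immaterial. In particular, for non-overlapping blocks ($p=m$), $\Phi$ is $r$-revealing if and only if $\Phi=\mathbf V\diamond\mathbf U$ with $\mathbf V\in\mathbb C^{B\times N}$ and $\mathbf U\in\mathbb C^{m\times N}$ of Kruskal rank at least $r$.*

*Proof:* If $\Phi$ is $r$-revealing, taking unit vectors for $\mathbf s$ shows that factors as in (3) exist. Given any such factors and any $\mathbf s$ with support $S$ of size $K$, linearity gives

$$\mathbf Y=\mathbf U_S\operatorname{diag}(\mathbf s_S)\,\mathbf V_S^{\mathrm T}.$$

If $\mathbf Y$ has rank $K$, so do its factors $\mathbf U_S$ and $\mathbf V_S$. Conversely, if both have rank $K$, their left inverses reduce $\mathbf Y$ to the invertible matrix $\operatorname{diag}(\mathbf s_S)$, so $\mathbf Y$ has rank $K$. Letting $S$ range over all sets of size at most $r$ proves the equivalence. For $p=m$, equation (3) reads $\varphi_n=\mathbf v_n\otimes\mathbf u_n$. $\square$

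Note that the last assertion is [3, Theorem 1], with the quantifiers of [4, Theorem II.1].

We turn to overlapping blocks. By the definition of the Kronecker product, $\mathbf x$ consists of the first $M$ entries of $(1,z,z^2,\dots)^{\mathrm T}\otimes\mathbf w$ for some $\mathbf w\in\mathbb C^p$ exactly when

$$x_{j+p}=z\,x_j,\qquad 0\le j<M-p.\tag{4}$$

This is the shift invariance familiar from ESPRIT [6]. Since the first $B-1$ blocks cover the positions $0\le j<M-p$, condition (4) says that each block after the first is $z$ times its predecessor.

**Theorem 2.** *Let $p<m$ and $B\ge2$, and consider the following statements.*

*(a) $\Phi$ is $r$-revealing.*

*(b) $\Phi=(\mathbf C\diamond\Phi_0)_{[M]}$, where $\Phi_0\in\mathbb C^{p\times N}$, the matrix $\mathbf C\in\mathbb C^{\lceil M/p\rceil\times N}$ is Vandermonde, and $\Phi_{[m]}$ and $\mathbf C_{[B]}$ have Kruskal rank at least $r$.*

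*Then (b) implies (a). If no column of $\Phi$ begins with $m-p$ zeros, then (a) implies (b).*

*Proof:* Assume (a) and let $\mathbf x$ be a column of $\Phi$, so that $H(\mathbf x)=\mathbf u\mathbf v^{\mathrm T}$. Entry $k$ of block $b+1$ is the same sample as entry $k+p$ of block $b$, that is,

$$u_k\,v_{b+1}=u_{k+p}\,v_b,\qquad 0\le k<m-p,\quad 0\le b<B-1.\tag{5}$$

Choose $k<m-p$ with $x_k=u_kv_0\ne0$ and put $z=u_{k+p}/u_k$. Then (5) gives $v_{b+1}=zv_b$ for all $b<B-1$, so $\mathbf x$ satisfies (4). Hence $\Phi=(\mathbf C\diamond\Phi_0)_{[M]}$ with $\mathbf C$ Vandermonde.

For any $\Phi$ of this form, each column satisfies $x_{i+bp}=x_iz^b$ with its node $z$. This is (3) with $\mathbf U=\Phi_{[m]}$ and $\mathbf V=\mathbf C_{[B]}$, so Theorem 1 completes both implications. $\square$

Note that (b) is the condition of [4, Theorem II.2]. The restriction on leading zeros holds, for instance, if the first row of $\Phi$ has no zero entry. Examples 1 and 2 in Section 5 show that it cannot be omitted.

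## 3. ANALYSIS OF THE EXCLUDED COLUMNS

In this section we drop the restriction on leading zeros. Identity (5) leaves room for just two further types of columns.

**Theorem 3.** *Let $p<m$ and $B\ge2$. A matrix $\Phi$ is $r$-revealing if and only if each column $\mathbf x$ is of one of the following types, and the matrices $\mathbf U$ and $\mathbf V$ formed from the indicated vectors have Kruskal rank at least $r$.*

- *(G) Geometric: $\mathbf x$ satisfies (4). Here $\mathbf u$ is the first block and $\mathbf v=(1,z,\dots,z^{B-1})^{\mathrm T}$.*
- *(L) Last: $\mathbf x$ vanishes outside its last $p$ entries. Here $\mathbf u$ is the last block and $\mathbf v=(0,\dots,0,1)^{\mathrm T}$.*
- *(I) Interior: the blocks of $\mathbf x$ are $v_0\mathbf u,\dots,v_{B-1}\mathbf u$, where $\mathbf v$ is arbitrary and $u_i=0$ unless $m-p\le i<p$.*

*Proof:* Each type has $H(\mathbf x)=\mathbf u\mathbf v^{\mathrm T}$. By Theorem 1, it remains to show that every $\mathbf x$ with such a factorization is of one of the types. If $u_k\neq0$ for some $k<m-p$, then (5) gives (G) as before. Otherwise the left side of (5) vanishes for all $k$ and $b$. Then either $v_0=\dots=v_{B-2}=0$, which gives (L), or $u_p=\dots=u_{m-1}=0$, which gives (I). $\square$

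Note that every choice of $\mathbf u$ and $\mathbf v$ in (I) defines a vector $\mathbf x$, because the prescribed blocks are zero wherever they overlap. A non-zero column of this type requires $m<2p$. Moreover, for $r\ge2$ the rank condition on $\mathbf V$ allows at most one column of type (L). Thus, if $m\ge2p$ and $r\ge2$, an $r$-revealing matrix departs from the Vandermonde design in at most one column.

## 4. DISCUSSION

### 4.1. Choice of the rank condition

Let $p<m$, $B\ge2$, and $\Phi=(\mathbf C\diamond\Phi_0)_{[M]}$ with $\mathbf C$ Vandermonde. The statement of [3, Theorem 2] places the Kruskal rank condition on $\Phi$ and $\mathbf C$, whereas its proof places it on $\Phi_0$ and $\mathbf C$. We now compare both with condition (b).

Since $B\ge r$, the Vandermonde determinant shows that for either of $\mathbf C$ and $\mathbf C_{[B]}$, Kruskal rank at least $r$ means that any $r$ of the nodes are distinct. These two matrices are therefore interchangeable in (b). Furthermore, $\Phi_0=\Phi_{[p]}$, and adding rows cannot lower the Kruskal rank. Hence (b) implies the printed condition, and Theorem 2 yields the "only-if" part of [3] under the stated restriction. Likewise, the condition on $\Phi_0$ and $\mathbf C$ implies (b), which yields the "if" part as it is argued in [3].

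The "if" part as it is printed holds in exactly the following range.

**Proposition 1.** *Let $p<m$ and $B\ge2$, and consider the matrices $\Phi=(\mathbf C\diamond\Phi_0)_{[M]}$ with $\mathbf C$ Vandermonde for which $\Phi$ and $\mathbf C$ have Kruskal rank at least $r$. All of them are $r$-revealing if and only if $rp\le m$.*

*Proof:* Suppose $rp>m$. Take distinct nodes and let every column of $\Phi_0$ be $(0,\dots,0,1)^{\mathrm T}$. Both $\Phi$ and $\mathbf C$ contain the rows of $\mathbf C_{[B]}$, so they have Kruskal rank at least $r$. However, $\Phi_{[m]}$ has at most $\lfloor m/p\rfloor<r$ non-zero rows. By Theorem 1 with $\mathbf U=\Phi_{[m]}$, the matrix $\Phi$ is not $r$-revealing.

Suppose $rp\le m$. The columns $\mathbf w_n$ of $\Phi_0$ are non-zero because those of $\Phi$ are. A linear relation with coefficients $a_n$ among $r$ columns of $\Phi_{[m]}$ gives $\sum_n z_n^b\,a_n\mathbf w_n=\mathbf 0$ for $0\le b<r$. Inverting this Vandermonde system gives $a_n\mathbf w_n=\mathbf 0$, so all $a_n$ vanish. Thus (b) holds and Theorem 2 applies. $\square$

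### 4.2. A comparison with the earlier proofs

The earlier proofs are elementary, and the rank argument in Theorem 1 is theirs, stated once for all offsets. The simplification concerns their longest step, the derivation of the Vandermonde structure in [3, (2)–(7)] and [4, (5)–(10)]. That step introduces $B-1$ unknown ratios, writes two scaling relations and two overlap relations for three consecutive blocks, substitutes, and cancels. Here it is replaced by (5) and one division. The ratio $u_{k+p}/u_k$ does not involve $b$, so there is nothing to compare.

The earlier derivation also needs two non-vanishing arguments that it does not supply. A block need not be a multiple of its predecessor when the predecessor is zero, and the shared entry that is cancelled may be zero. These are the gaps through which types (L) and (I) are lost. In our proof, the single non-zero number $u_k$ serves all blocks at once.

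For $p=1$, the matrix $H(\mathbf x)$ is Hankel and type (I) disappears. Types (G) and (L) are then the classical rank-one Hankel matrices, with (L) corresponding to a node at infinity; see [5, Lemma 2.1] and the general theory in [7]. The proof in [5] also starts from an outer product and takes the node to be a ratio of two entries of its left factor, before treating each of the two cases by induction. We borrow this starting point, but use no result of [3]–[7] in our proofs.

## 5. EXAMPLES

The first two examples contradict the unrestricted necessity claims of [3, Theorem 2] and [4, Theorem II.2]. Both work for every $N\ge3$, and so include the compressive case $N>M$.

**Example 1.** Let $p=1$ and $m=B=r=2$, so that $M=3$. Take the columns $(1,t,t^2)^{\mathrm T}$ for $t=1,\dots,N-1$, together with $(0,0,1)^{\mathrm T}$. Then (3) holds with $\mathbf U=\mathbf V$, whose columns $(1,t)^{\mathrm T}$ and $(0,1)^{\mathrm T}$ are pairwise independent. Hence $\Phi$ is 2-revealing, although its last column violates (4).

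**Example 2.** Let $p=2$ and $m=B=r=3$, so that $M=7$. Take the columns $(1,t,\dots,t^6)^{\mathrm T}$ for $t=1,\dots,N-1$, for which $\mathbf u=(1,t,t^2)^{\mathrm T}$ and $\mathbf v=(1,t^2,t^4)^{\mathrm T}$. Append the type (I) column

$$\mathbf x=(0,1,0,0,0,1,0)^{\mathrm T},\qquad \mathbf u=(0,1,0)^{\mathrm T},\qquad \mathbf v=(1,0,1)^{\mathrm T}.$$

The $3\times3$ minors of $\mathbf U$ and $\mathbf V$ that avoid the last column are non-zero Vandermonde determinants. Those formed from the last column and two columns $t\ne\tau$ equal, up to sign, $\tau^2-t^2$ and $(\tau^2-t^2)(1+t^2\tau^2)$, respectively. Hence $\Phi$ is 3-revealing.

Every solution of (4) satisfies $x_1x_5=x_3^2$, and so does every limit of solutions. The last column does not. Admitting a node at infinity therefore does not repair the published statement.

**Example 3.** The quantifier "every $K\le r$" cannot be replaced by a single value of $K$. Let $m=B=N=2$. The observations $\mathbf y=(s_1+s_2,s_1,0)^{\mathrm T}$ with $p=1$, and $\mathbf y=(s_1+s_2,s_1,s_1,0)^{\mathrm T}$ with $p=2$, both give $\det\mathbf Y=-s_1^2$. The rank is thus 2 for every 2-sparse $\mathbf s$. Yet $H(\varphi_1)$ also has rank 2, so neither Khatri-Rao design applies.

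## 6. CONCLUSIONS

We have derived the noise-free Khatri-Rao criterion from one rank factorization and the shared-sample identity (5). Without overlap, the criterion holds as published. With overlap, the design of [4] is always sufficient, and it is necessary when no column begins with $m-p$ zeros. For arbitrary matrices, the same identity shows that admitting the column types (L) and (I) restores the equivalence.
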